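# ON THE OPTIMAL HÖLDER REGULARITY OF A CLASS OF FINITE DIFFERENCE SCHEMES FOR HAMILTON-JACOBI-BELLMAN EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error analysis of Barles and Jakobsen rests on a Hölder and continuous dependence estimate for the numerical solutions, uniform in the mesh size. For costs in $C^{0,\delta}$ one expects it to hold with exponent $\delta$. We show that for Kushner's scheme in dimension at least three it fails for every exponent above $\delta/2$, already for a linear, uniformly elliptic equation with Lipschitz coefficients and any discount factor. Conversely, for large discount factors we prove the estimate with exponent $\delta/2$ for fixed-stencil monotone schemes whose weights satisfy an Oleinik-type inequality. In this class, the best exponent for a symmetric integer stencil is $\delta$ if the stencil is unimodular and $\delta/2$ otherwise, and for Lipschitz data the solutions are uniformly Lipschitz on the grid. A second example, with a non-symmetric scheme, shows that the last property fails if the power in the inequality is weakened.

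**Mathematics Subject Classification.** 65N06, 65N12, 65N15, 49L25.

## 1. Introduction

The value function of a stochastic control problem is usually computed by a monotone discretization of its Hamilton-Jacobi-Bellman (HJB) equation. The standard choice is Kushner's finite difference scheme, whose convergence is well understood [4, 15]. Error estimates came with Krylov's method of shaking the coefficients [9, 10]. Barles and Jakobsen [1] gave this method an analytical form in which everything is reduced to one property of the scheme, their Assumption 2.4. For Kushner's scheme they verified it when the diffusion matrix does not depend on $x$, and they left the variable case open. We study how much of this assumption is true for variable diffusions.

The equation is

$$F(x,u,Du,D^2u):=\sup_{\vartheta\in\Theta}\Big\{-\tfrac12\operatorname{tr}[a^\vartheta D^2u]-b^\vartheta Du+c^\vartheta u-f^\vartheta\Big\}=0\quad\text{in }\mathbb R^N,\tag{1}$$

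where $\Theta$ is a compact metric space and the coefficients are continuous in $(x,\vartheta)$. Given a finite stencil $\Lambda\subset\mathbb R^N\setminus\{0\}$ and nonnegative weights $w_l^\vartheta,\beta_l^\vartheta$, put $\nabla_l\phi(x)=\phi(x+hl)-\phi(x)$ and

$$S_y^\vartheta\phi(x)=-\sum_{l\in\Lambda}\Big(\frac{w_l^\vartheta(y)}{h^2}+\frac{\beta_l^\vartheta(y)}{h}\Big)\nabla_l\phi(x)+c^\vartheta(y)\phi(x)-f^\vartheta(y).$$

The shaken scheme is

$$\sup_{\vartheta\in\Theta,\ |e|\le\varepsilon}S_{x+e}^\vartheta u_h^\varepsilon(x)=0\quad\text{in }\mathbb R^N,\tag{2}$$

and $u_h=u_h^0$ is the numerical solution. Assumption 2.4 of [1] asks that, for some $\gamma>0$,

$$\|u_h^\varepsilon\|_{C^{0,\gamma}}\le C\quad\text{and}\quad\|u_h-u_h^\varepsilon\|_{L^\infty}\le C\varepsilon^\gamma\tag{$H_\gamma$}$$

uniformly for small $h$ and $0\le\varepsilon\le1$. The resulting order of convergence is proportional to $\gamma$. If $c$ and $f$ are in $C^{0,\delta}$ and the discount factor is large, equation (1) has the corresponding property with $\gamma=\delta$.

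The closest earlier work is due to Krylov [11, 12]. By a Bernstein-type argument he obtained Lipschitz and continuous dependence estimates, and the rate $h^{1/2}$, for symmetric schemes in which each $\sqrt{w_l}$ is Lipschitz. See also [8] for linear equations and [14] for nondegenerate schemes. As he points out in [13], Kushner's weights need not have Lipschitz square roots even when $a$ is smooth, and he constructs other weights there for $a\in C^2$. For general monotone schemes, Barles and Jakobsen [2, 3] avoided $(H_\gamma)$ by using switching systems, and reached the rate $h^{1/5}$.

Our first result is that $(H_\delta)$ is false for Kushner's scheme. The reason can be seen in $\mathbb R^3$ with

$$a=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2+d\end{pmatrix},\qquad f(x)=h^\delta\cos\frac{\pi(x_1+x_2+x_3)}{h}.$$

If $d=0$, the scheme uses only the steps $\pm h(e_i+e_j)$, $i\ne j$, which leave $f$ unchanged. The coefficient $d$ adds the steps $\pm he_3$, at rate $d/h^2$, and these reverse the sign of $f$. So a change of size $h^2$ in $a$ changes $u_h$ by an amount of order $h^\delta$. Checkerboard effects of this kind are familiar, see for instance [6, 7]. We use them to construct a single equation for which $(H_\gamma)$ fails for all $\gamma>\delta/2$.

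Most of the work goes into showing that nothing worse happens. Suppose that $|Dw_l|^2\,ll^T\le K^2a$ for every $l$ and that the discount factor is large. We prove that

$$|u_h(x)-u_h(y)|\le C\big(r^\delta+h^\delta\min(1,r/h^2)\big),\qquad r=|x-y|,$$

and that $(H_{\delta/2})$ holds. The example attains the second term for all $h,r\le1$. For Kushner's scheme the condition on the weights holds if $a$ is Lipschitz with nonzero eigenvalues bounded below. It also holds if $a\in C^{1,1}$, with arbitrary degeneracy. We do not prove the upper bound for small discount factors, nor for Kushner's scheme when one only knows that $a$ has a Lipschitz square root.

As in [11], the proof absorbs the variation of the weights into a quadratic term produced by convexity. Applied directly, that argument controls differences only along the *lattice* generated by the directions of large weight, and the example shows that this is not enough. We first replace $u_h$ by a local envelope, related to the regularization of Lasry and Lions [16]. Its differences turn out to be controlled along the whole *vector space* spanned by those directions.

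Section 2 contains the upper and lower bounds for general stencils. Section 3 applies them to Kushner's scheme, and Section 4 shows that the power in the condition on the weights is optimal. Two technical lemmas are proved in the appendix.

## 2. The main results

We write $|\phi|_0$ for the supremum norm, $[\phi]_\delta$ for the Hölder seminorm, $|\phi|_\delta=|\phi|_0+[\phi]_\delta$, and

$$\omega(\phi,r)=\sup_{|x-y|\le r}|\phi(x)-\phi(y)|.$$

Throughout, $0<h\le1$, and $C$ denotes constants independent of $h$, $\varepsilon$ and $r$. The assumptions on the equation are those of [1].

**(A1)** $a^\vartheta=\sigma^\vartheta\sigma^{\vartheta T}$ and $|\sigma^\vartheta|_1,|b^\vartheta|_1,|c^\vartheta|_\delta,|f^\vartheta|_\delta\le M$, for some $M>0$ and $\delta\in(0,1]$.

**(A2)** $c^\vartheta\ge\lambda>0$.

On the scheme we assume the following, for all $\vartheta$ and $l$.

**(W1)** (Monotonicity and consistency) $w_l^\vartheta,\beta_l^\vartheta\ge0$, $\ |w_l^\vartheta|_1,|\beta_l^\vartheta|_1\le K$, and

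$$\sum_lw_l^\vartheta\,l=0,\qquad\sum_lw_l^\vartheta\,ll^T=a^\vartheta,\qquad\sum_l\beta_l^\vartheta\,l=b^\vartheta.$$

**(W2)** (Oleinik-type inequality) $|Dw_l^\vartheta|^2\,ll^T\le K^2a^\vartheta$ almost everywhere.

Since $w_l\,ll^T\le a$, condition (W2) holds when the $\sqrt{w_l}$ are Lipschitz. It is weaker, because a weight may vanish linearly if other directions supply diffusion along $l$. One part of our result also uses an arithmetic condition.

**(W3)** For all $x$ and $\vartheta$, and every linearly independent set $J\subset\{k:w_k^\vartheta(x)>0\}$, each $l\in\Lambda\cap\operatorname{span}J$ is an integer combination of $J$.

We first record some elementary facts.

**Lemma 2.1.** *Assume (A1), (A2) and (W1).*

*(i) Equation (2) has a unique bounded solution. It is continuous, and $|u_h^\varepsilon|_0\le\sup_\vartheta|f^\vartheta|_0/\lambda$.*

*(ii) If $v$ is bounded, $\eta\ge0$, and $S_y^\vartheta v(x)\le\eta$ for all $\vartheta$ and $|y-x|\le\varepsilon$, then $v\le u_h^\varepsilon+\eta/\lambda$.*

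*(iii) If $|e|\le r$, then $u_h^{\varepsilon+r}\le u_h^\varepsilon(\cdot+e)$. In particular $\omega(u_h^\varepsilon,r)\le|u_h^\varepsilon-u_h^{\varepsilon+r}|_0$.*

*Proof.* For small $\tau>0$, the map $\phi\mapsto\phi-\tau\sup_{\vartheta,e}S^\vartheta_{\cdot+e}\phi$ is an order-preserving contraction on bounded functions, and it preserves continuity. Iterating it from constants gives (i), and iterating it from $v-\eta/\lambda$ gives (ii). For (iii), apply (ii) to $u_h^{\varepsilon+r}(\cdot-e)$ with $\eta=0$. □

Uniqueness and comparison hold, with the same proof, on any subset of $\mathbb R^N$ invariant under the translations $h\Lambda$. We can now state the two main results.

**Theorem 2.2** (Lower bound). *Let $J\subset\mathbb Z^N$ be linearly independent, and let $l_0\in\mathbb Z^N\cap\operatorname{span}J$ not be an integer combination of $J$. For every $\delta\in(0,1]$ there are a Lipschitz function $d:\mathbb R^N\to[0,\frac12]$ and an $f\in C^{0,\delta}(\mathbb R^N)$ with the following property. For any $\lambda>0$, the linear scheme with $c=\lambda$ whose only nonzero weights are*

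$$w_{\pm k}=\tfrac12\quad(k\in J),\qquad w_{\pm l_0}=\tfrac12d$$

*satisfies (A1), (A2), (W1) and (W2), and for some $c_0>0$*

$$|u_h-u_h^r|_0\ge\omega(u_h,r)\ge c_0\,h^\delta\min(1,r/h^2)\qquad\text{for all }h,r\in(0,1].$$

*In particular, both inequalities in $(H_\gamma)$ fail for every $\gamma>\delta/2$.*

**Theorem 2.3** (Upper bound). *There is $\lambda_1$, depending only on $N$, $\Lambda$ and $K$, such that (A1), (A2), (W1), (W2) and $\lambda\ge\lambda_1$ imply the following for $0\le\varepsilon,r\le1$.*

*(i) We have*
$$\omega(u_h^\varepsilon,r)\le|u_h^\varepsilon-u_h^{\varepsilon+r}|_0\le C\big(r^\delta+h^\delta\min(1,r/h^2)\big).$$
*In particular $(H_{\delta/2})$ holds.*

*(ii) If (W3) also holds, the right-hand side can be replaced by $Cr^\delta$, and $(H_\delta)$ holds.*

The term $r^\delta$ is needed already when $a=b=0$, so the bound in (i) is sharp. Call a stencil $\Lambda=-\Lambda\subset\mathbb Z^N$ *unimodular* if the conclusion of (W3) holds for every independent $J\subset\Lambda$. The two theorems give a dichotomy: the largest $\gamma$ for which $(H_\gamma)$ holds for all schemes on $\Lambda$ covered by Theorem 2.3 is $\delta$ if $\Lambda$ is unimodular, and $\delta/2$ if it is not.

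### Proof of Theorem 2.2

**1.** For any Lipschitz $d$ with values in $[0,\frac12]$, the matrix $a=\sum_{k\in J}kk^T+d\,l_0l_0^T$ is uniformly positive on $\operatorname{span}J$ and vanishes on the orthogonal complement. Hence $\sqrt a$ is Lipschitz, and (W1) and (W2) hold with $K$ independent of $\lambda$.

**2.** We first let the data depend on $h$. One coordinate of $l_0$ in the basis $J$ is not an integer. So there is $\xi\in\mathbb R^N$ with $\xi\cdot k\in2\pi\mathbb Z$ for $k\in J$ and $\gamma_0:=1-\cos(\xi\cdot l_0)>0$. Set

$$d_h(x)=\operatorname{dist}(x_1,h\mathbb Z),\qquad f_h(x)=h^\delta\cos(\xi\cdot x/h).$$

Then $|d_h|_1+|f_h|_\delta\le C$. The function $d_h$ is $h\mathbb Z^N$-periodic, $\nabla_{\pm k}f_h=0$ for $k\in J$, and $(\nabla_{l_0}+\nabla_{-l_0})f_h=-2\gamma_0f_h$. The scheme with mesh size $h$ and data $d_h,f_h$ therefore has the solution

$$U_h=\frac{f_h}{\lambda+\gamma_0d_h/h^2}.$$

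At $y=\frac12\min(r,h^2)e_1$ we have $d_h(y)=|y|$, and so

$$U_h(0)-U_h(y)\ge\frac{h^\delta}{\lambda}-\frac{h^\delta}{\lambda+\gamma_0|y|/h^2}\ge\frac{\gamma_0}{2\lambda(\lambda+1)}\,h^\delta\min(1,r/h^2).\tag{3}$$

**3.** Choose a dense sequence $(h_n)$ in $(0,1]$ and points $z_n$ such that the balls $B(z_n,n+2)$ are disjoint. With $\chi_n(x)=\min(1,(n+1-|x|)^+)$, define

$$d=\sum_n(\chi_nd_{h_n})(\cdot-z_n),\qquad f=\sum_n(\chi_nf_{h_n})(\cdot-z_n).$$

These functions have the required regularity. Given $h$ and $r$, take a subsequence with $h_n\to h$. Along it, $d(z_n+\cdot)\to d_h$ and $f(z_n+\cdot)\to f_h$ pointwise. Along a further subsequence, the bounded functions $u_h(z_n+\cdot)$ converge pointwise on the countable set $h\mathbb Z^N\cup(y+h\mathbb Z^N)$. The limit solves the scheme of step 2 on this set, so it equals $U_h$ there. Thus $\omega(u_h,r)\ge U_h(0)-U_h(y)$, and (3) and Lemma 2.1(iii) give the estimate. For the last assertion take $r=h^2$. □

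### Proof of bound (i) in Theorem 2.3

We need two lemmas, proved in the appendix. In them, and in steps 1 to 4 below, $C$ depends only on $N$, $\Lambda$ and $K$. For $z\in\mathbb R^\Lambda$ we write

$$Lz=h\sum_kz_k\,k,\qquad\|z\|=\sum_k|z_k|.$$

If $B\subset\Lambda$ is a basis of $\operatorname{span}\Lambda$, we let $t(l)\in\mathbb R^\Lambda$ be the coordinates of $l$ in $B$, extended by zero. Then $Lt(l)=hl$, and (W1) gives

$$\sum_lw_l^\vartheta(y)\,t(l)=0\quad\text{for all }y,\vartheta.\tag{4}$$

Fix an integer $T$ that bounds $\|t(l)\|$ for all $l$ and $B$.

**Lemma 2.4.** *Assume (W1) and (W2), and fix $\vartheta$ and $\bar x$. There are a basis $B$ and numbers $s_l\ge0$ such that $s_l\le w_k^\vartheta(\bar x)$ whenever $t_k(l)\ne0$, and*

$$|w_l^\vartheta(y)-w_l^\vartheta(\bar x)|\le C\big(|y-\bar x|\sqrt{s_l}+|y-\bar x|^2\big)\quad\text{for all }y.$$

Next we define the envelope. Let $Q=[-2,2]^\Lambda$, let $v$ be bounded and continuous, and let $\Omega>0$ satisfy

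$$|v(x+Lz)-v(x)|\le\Omega/2\quad\text{for }x\in\mathbb R^N,\ z\in Q.\tag{5}$$

Set

$$W(x,p)=\frac{|p|^2}{2\Omega}+\max_{z\in Q}\{v(x+Lz)-p\cdot z\},\qquad\hat v(x)=\min_{p\in\mathbb R^\Lambda}W(x,p).$$

The minimizer $p(x)$ is unique, and $\hat v$ and $p$ are continuous. We also put

$$G_k(x)=|p(x+hk)-p(x)|,\qquad R(x,t)=\hat v(x+Lt)-\hat v(x)-p(x)\cdot t.$$

For $t\ne0$ with support $J$, let $Z$ be the set of integer vectors supported in $J$ with all $|n_k|\le2T+1$, and let

$$E_t(x)=\sum_{k\in J}\sum_{n\in Z}\big(G_k(x+Ln)+G_k(x+Lt+Ln)\big).$$

**Lemma 2.5.** *We have $v\le\hat v\le v+\Omega/2$ and $|p|\le\Omega$. For each $x$ there is a finitely supported probability measure $\mu_x$ on $Q$ such that*

$$\hat v(x)\le\int v(x+Lz)\,d\mu_x,\qquad\nabla_l\hat v(x)\ge\int\nabla_lv(x+Lz)\,d\mu_x+\frac{G_l(x)^2}{2\Omega}.\tag{6}$$

*Moreover, for $0<\|t\|\le T$ and $z\in\operatorname{supp}\mu_x$,*

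$$|R(x,t)|\le CE_t(x),\qquad v(x+Lz+Lt)-v(x+Lz)-p(x)\cdot t\le CE_t(x).\tag{7}$$

What matters in (7) is that $t$ need not be an integer vector.

**1.** Suppose first that $\delta=1$, and put

$$H=\sup_\vartheta[f^\vartheta]_1+\lambda^{-1}\sup_\vartheta[c^\vartheta]_1\,\sup_\vartheta|f^\vartheta|_0,\qquad\Delta=|u_h-u_h^h|_0.$$

We shall prove that

$$\Delta\le hH.\tag{8}$$

We may assume $\Delta>0$. By Lemma 2.1, $\omega(u_h,h)\le\Delta$.

Let $\varrho$ be the probability density on $\mathbb R^N$ proportional to $e^{-|\zeta|}$. Fix $\kappa$ with $\int_{|\zeta|>\kappa}(1+|\zeta|)\varrho\,d\zeta\le\frac12$, and set

$$v(y)=\max_{|e|\le\kappa h}u_h(y+e).$$

For each $y$, choose $y^*$ with $|y^*-y|\le\kappa h$ and $v(y)=u_h(y^*)$. Then $\nabla_lv(y)\ge\nabla_lu_h(y^*)$, and hence

$$S_{y^*}^\vartheta v(y)\le0\quad\text{for all }\vartheta.\tag{9}$$

Since $\omega(v,h)\le\Delta$, condition (5) holds with $\Omega=C\Delta$. Define

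$$\tilde v(x)=\int\hat v(x+h\zeta)\varrho(\zeta)\,d\zeta.$$

We have $v(x+h\zeta)\ge u_h(x)$ if $|\zeta|\le\kappa$, and $v(x+h\zeta)\ge u_h(x)-(1+|\zeta|)\Delta$ for every $\zeta$. As $\hat v\ge v$, it follows that

$$\tilde v\ge u_h-\Delta/2.\tag{10}$$

**2.** Fix $\vartheta$, which we drop from the notation, and points with $|\bar x-x|\le h$. Take $B$ and $s_l$ from Lemma 2.4, and write $w_l=w_l(\bar x)$.

Let $y=x+h\zeta$ and $m=1+|\zeta|$, and put $y_z=y+Lz$ for $z\in\operatorname{supp}\mu_y$. Since $|y_z^*-\bar x|\le Cmh$,

$$|w_l(y_z^*)-w_l|\le\eta_l:=C\big(mh\sqrt{s_l}+m^2h^2\big).$$

Thus, with $\underline w_l=(w_l-\eta_l)^+$, both $w_l(y_z^*)$ and $w_l$ lie in $[\underline w_l,\underline w_l+2\eta_l]$.

Let $X_l(z)=\nabla_lv(y_z)-p(y)\cdot t(l)$. We use in turn the second inequality of (7), the second of (6), and the first of (7):

$$\begin{aligned}\int w_l(y_z^*)X_l\,d\mu_y&\le\underline w_l\int X_l\,d\mu_y+C\eta_lE_{t(l)}(y)\\&\le\underline w_l\Big(R(y,t(l))-\frac{G_l(y)^2}{2\Omega}\Big)+C\eta_lE_{t(l)}(y)\\&\le w_lR(y,t(l))-\underline w_l\frac{G_l(y)^2}{2\Omega}+C\eta_lE_{t(l)}(y).\end{aligned}$$

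When we sum over $l$, the terms $p(y)\cdot t(l)$ cancel on each side by (4). This leaves

$$\int\sum_lw_l(y_z^*)\nabla_lv(y_z)\,d\mu_y\le\sum_l\Big(w_l\nabla_l\hat v(y)-\underline w_l\frac{G_l(y)^2}{2\Omega}+C\eta_lE_{t(l)}(y)\Big).\tag{11}$$

**3.** For the lower order terms, (6) and $|\nabla_lv|\le\Omega$ give

$$\frac1h\int\beta_l(y_z^*)\nabla_lv(y_z)\,d\mu_y\le\frac1h\beta_l(\bar x)\nabla_l\hat v(y)+Cm\Omega,$$

$$c(\bar x)\hat v(y)-f(\bar x)\le\int\big(c(y_z^*)v(y_z)-f(y_z^*)\big)d\mu_y+CmhH.$$

For $k\in B$ we have $s_k\le w_k$, so $\underline w_k\ge\frac12w_k-Cm^2h^2$. Also $G_l\le2\Omega$ and $E_{t(l)}\le C\Omega$. We integrate (9) at the points $y_z$ against $\mu_y$ and insert (11) and these bounds. The result is

$$S_{\bar x}\hat v(y)\le\frac{Cm}{h}\sum_l\sqrt{s_l}\,E_{t(l)}(y)-\sum_{k\in B}\frac{w_kG_k(y)^2}{4h^2\Omega}+Cm^2(\Omega+hH).\tag{12}$$

**4.** By Lemma 2.4, $\sqrt{s_l}\,E_{t(l)}(y)$ is at most a sum of boundedly many terms $\sqrt{w_k}\,G_k(y+h\zeta_0)$, where $k\in B$, $|\zeta_0|\le C$ and $\zeta_0$ does not depend on $y$. A translation by $\zeta_0$ changes $m\varrho$ by a bounded factor. Integrating (12) against $\varrho$, we therefore get

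$$S_{\bar x}\tilde v(x)\le\sum_{k\in B}\int\Big(\frac{Cm\sqrt{w_k}\,G_k(y)}{h}-\frac{w_kG_k(y)^2}{4h^2\Omega}\Big)\varrho\,d\zeta+C(\Omega+hH).$$

The bracket under the integral is at most $C^2m^2\Omega$. Hence $S_{\bar x}\tilde v(x)\le C_1(\Delta+hH)$ with $C_1=C_1(N,\Lambda,K)$. By (10) and Lemma 2.1,

$$0\le u_h-u_h^h\le\frac\Delta2+\frac{C_1}{\lambda}(\Delta+hH).$$

This proves (8) for $\lambda\ge\lambda_1:=4C_1$.

**5.** Equation (2) is itself an unshaken scheme, with controls $(\vartheta,e)$. It satisfies the same assumptions with the same constants, and shaking it by $r$ produces $u_h^{\varepsilon+r}$. So it suffices to prove the theorem for $\varepsilon=0$. For the same reason we may iterate (8), and since $u_h^r$ is nonincreasing in $r$,

$$|u_h-u_h^r|_0\le(r+h)H.\tag{13}$$

For general $\delta$, mollify $c^\vartheta$ and $f^\vartheta$ at scale $r+h$. By Lemma 2.1 this changes $u_h$ and $u_h^r$ by at most $C(r+h)^\delta$, and the new data have $H\le C(r+h)^{\delta-1}$. Therefore

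$$|u_h-u_h^r|_0\le C(r+h)^\delta.\tag{14}$$

**6.** By (14), $|\nabla_lu_h|\le Ch^\delta$. Hence for $|y-x|\le r$,

$$S_y^\vartheta u_h(x)\le S_y^\vartheta u_h(x)-S_x^\vartheta u_h(x)\le C(rh^{\delta-2}+r^\delta).$$

Lemma 2.1(ii) gives $|u_h-u_h^r|_0\le C(rh^{\delta-2}+r^\delta)$. Together with (14), this is the bound in (i). Finally $h^\delta\min(1,r/h^2)\le h^\delta(r/h^2)^{\delta/2}=r^{\delta/2}$, which yields $(H_{\delta/2})$. □

### Proof of bound (ii) in Theorem 2.3

Under (W3) no envelope is needed, and the argument is close in spirit to [11]. We show that $|u_h-u_h^r|_0\le CrH$ when $\delta=1$, with $C=C(N,\Lambda,K)$. The general case then follows by mollifying the data at scale $r$. By (13) we may assume $H>0$ and $\tau:=r/h\le1$.

**1.** By (8) we can take $\Omega=ChH\ge hH$ such that $|\nabla_ku_h|\le\Omega$ for all $k$. Let $(\varrho_n)$ be the probability on $\mathbb Z^\Lambda$ proportional to $e^{-2\|n\|}$. Writing $x_n=x+Ln$, put

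$$v(x)=\Omega\log\sum_n\varrho_ne^{u_h(x_n)/\Omega},\qquad\mu_n=\varrho_ne^{(u_h(x_n)-v(x))/\Omega}.$$

Then $|v-u_h|\le C\Omega$, and the probability $(\mu_n)$ satisfies

$$\mu_0\ge1/C,\qquad\mu_n\le e^{-\|n\|},\qquad\mu_{n'}\le e^{3\|n-n'\|}\mu_n.$$

Let $p_k$ and $V_k$ be the mean and variance of $\nabla_ku_h(x_n)$ under $\mu$. We have $\sum\mu_n\log(\mu_n/\varrho_n)\ge0$. Also $\log\mathbb Ee^Y\ge\mathbb EY+\operatorname{Var}(Y)/C$ for any random variable with $|Y|\le1$. These two facts give

$$v(x)\le\sum_n\mu_nu_h(x_n),\qquad\nabla_kv(x)\ge p_k+\frac{V_k}{C\Omega}.\tag{15}$$

**2.** Fix $\vartheta$ and $|\bar x-x|\le r$, and apply Lemma 2.4. Put

$$V=\sum_kw_k(\bar x)V_k,\qquad X_l(n)=\nabla_lu_h(x_n)-p\cdot t(l).$$

If $s_l>0$, then $t(l)$ is an integer vector by (W3). In that case $X_l(n)$ is a sum of at most $T$ terms $\pm(\nabla_ku_h(x_{n'})-p_k)$, with $\|n'-n\|\le T$ and $w_k(\bar x)\ge s_l$. So for every $l$,

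$$s_l\sum_n\mu_nX_l(n)^2\le CV,\qquad|X_l(n)|\le C\Omega.$$

Let $m_n=|x_n-\bar x|/h$. Using $S_{x_n}u_h(x_n)\le0$, identity (4) and Lemma 2.4, we obtain

$$S_{\bar x}u_h(x_n)\le Cm_n\Big(\frac1h\sum_l\sqrt{s_l}\,|X_l(n)|+(1+m_n)\Omega\Big).$$

**3.** We use the last inequality once with $n=0$, where $m_0\le\tau$, and once averaged over $\mu$. With (15) and the Cauchy-Schwarz inequality, this gives

$$S_{\bar x}u_h(x)\le C\tau\Big(\frac{\sqrt V}{h}+\Omega\Big),\qquad S_{\bar x}v(x)\le C\Big(\frac{\sqrt V}{h}+\Omega\Big)-\frac{V}{Ch^2\Omega}.$$

Hence $S_{\bar x}[(1-\tau)u_h+\tau v](x)\le C\tau\Omega$. By Lemma 2.1(ii), $u_h\le u_h^r+C\tau\Omega\le u_h^r+CrH$. □

## 3. Application 1: Kushner's scheme

Assume that the matrices $a^\vartheta$ are diagonally dominant:

$$d_i^\vartheta:=a_{ii}^\vartheta-\sum_{j\ne i}|a_{ij}^\vartheta|\ge0,\qquad i=1,\dots,N.\tag{16}$$

Kushner's scheme, which is equation (24) of [1], has the weights

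$$w_{\pm e_i}=\tfrac12d_i,\qquad w_{\pm(e_i+e_j)}=\tfrac12a_{ij}^+,\qquad w_{\pm(e_i-e_j)}=\tfrac12a_{ij}^-\quad(i<j),\qquad\beta_{\pm e_i}=b_i^\pm.$$

For the upper bounds we use one more assumption.

**(A3)** There is $\nu>0$ such that each $\vartheta$ satisfies one of the following:

(a) for all $x$, the nonzero eigenvalues of $a^\vartheta(x)$ are at least $\nu$;

(b) $a^\vartheta\in C^{1,1}$ and $[Da^\vartheta]_1\le1/\nu$.

**Proposition 3.1.** *Under (A1), (16) and (A3), Kushner's scheme satisfies (W1) and (W2), with $K$ depending only on $N$, $\nu$ and the bounds on $\sigma$ and $b$. If $N\le2$, it also satisfies (W3).*

*Proof.* Condition (W1) is immediate. Since $Dw_l=0$ almost everywhere on $\{w_l=0\}$, we need to check (W2) only where $w_l>0$. There $l$ belongs to the range of $a$. In case (a) this gives $ll^T\le|l|^2a/\nu$, and (W2) follows.

In case (b), recall that $|Dg|^2\le2[Dg]_1\,g$ for nonnegative $g\in C^{1,1}(\mathbb R^N)$. The function $d_i$ is the minimum, over all choices of signs, of the nonnegative functions $a_{ii}-\sum_{j\ne i}\pm a_{ij}$. So $|Dd_i|^2\le Cd_i$ almost everywhere, which settles $l=\pm e_i$.

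Now take the minimizing signs at a given point, and the same signs with the $j$-th one reversed. The two functions differ by $\pm2a_{ij}$, and their values at that point are $d_i$ and $d_i+2|a_{ij}|$. Arguing also with $i$ and $j$ exchanged, we find

$$|Da_{ij}|^2\le C\big(\min(d_i,d_j)+|a_{ij}|\big).$$

If $l=\pm e_i\pm e_j$ has positive weight, then $|a_{ij}|\,ll^T\le a$ and $\min(d_i,d_j)\,ll^T\le2a$. This proves (W2).

For $N=2$, at most one of the two diagonals has positive weight at any point. Two independent vectors of positive weight then have determinant $\pm1$. Since also $\Lambda\cap\mathbb Rk=\{\pm k\}$ for every $k\in\Lambda$, (W3) holds for $N\le2$. □

**Theorem 3.2.** *(i) Assume (A1)–(A3), (16) and $\lambda\ge\lambda_1$. Then Kushner's scheme satisfies the bound of Theorem 2.3(i) and $(H_{\delta/2})$. If $N\le2$, it satisfies $(H_\delta)$.*

*(ii) Let $N\ge3$ and $\delta\in(0,1]$. There are a Lipschitz, diagonally dominant matrix $I\le a\le5I$ and an $f\in C^{0,\delta}$ such that, for every $\lambda>0$, Kushner's scheme for*

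$$-\tfrac12\operatorname{tr}[a(x)D^2u]+\lambda u=f$$

*satisfies $\omega(u_h,r)\ge c_0h^\delta\min(1,r/h^2)$ for some $c_0>0$ and all $h,r\in(0,1]$. Thus $(H_\gamma)$ fails for every $\gamma>\delta/2$.*

*Proof.* Part (i) follows from Proposition 3.1 and Theorem 2.3. For (ii), apply Theorem 2.2 with

$$J=\{e_1+e_2,\ e_1+e_3,\ e_2+e_3,\ e_4,\dots,e_N\},\qquad l_0=e_3.$$

The coordinates of $l_0$ in $J$ are $(-\frac12,\frac12,\frac12,0,\dots,0)$. The matrix $a$ is the one displayed in the introduction, completed by an identity block. Its Kushner weights are exactly the weights of Theorem 2.2. □

**Remark 3.3.** The failure also occurs for periodic data. In $\mathbb R^4$, take the matrix of the introduction with $d=|\sin\pi x_4|$, completed by zeros, and

$$f=\sum_{n\ge1}n^{-2}2^{-n\delta}\cos\big(2^n\pi(x_1+x_2+x_3)\big).$$

On each hyperplane $x_4=\text{const}$, the scheme divides the $n$-th term by $\lambda+\theta_n$, where $\theta_n\ge0$ is nondecreasing in $d$. If $h=2^{-n}$, then $\theta_n=2d/h^2$. Hence $u_h(0)-u_h(h^2e_4)\ge c_0h^\delta/n^2$, which again excludes every $\gamma>\delta/2$.

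With the consistency parameters used in [1] for this scheme, Theorem 2.5 of [1] turns $(H_\gamma)$ into the rate $h^{\gamma/3}$. For $N\ge3$ that theorem can therefore give no more than $h^{\delta/6}$ in general. However, the loss of regularity occurs only at distances below $h$, whereas the argument of [1] mollifies at a larger scale. Using the full modulus in that argument gives a better rate.

**Corollary 3.4.** *Under the assumptions of Theorem 3.2(i), and if $\lambda>\sup_\vartheta(\frac12[\sigma^\vartheta]_1^2+[b^\vartheta]_1)$, the viscosity solution $u$ of (1) satisfies $|u-u_h|_0\le Ch^{\delta/2}$.*

*Proof.* Since $w_l=w_{-l}$, the consistency error on a smooth function $\phi$ is at most $C(h|D^2\phi|_0+h^2|D^4\phi|_0)$. Let $\varepsilon=h^{1/2}$, and let $\phi$ be the mollification of $u_h^\varepsilon$ at scale $\varepsilon$. It is an average of the subsolutions $u_h^\varepsilon(\cdot-e)$, $|e|\le\varepsilon$, of the unshaken scheme, and so it is a subsolution too. Theorem 2.3(i) gives

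$$|\phi-u_h|_0\le C\varepsilon^\delta,\qquad|D^j\phi|_0\le C\varepsilon^{\delta-j}\quad(j=2,4).$$

Hence $F(x,\phi,D\phi,D^2\phi)\le C\varepsilon^\delta$. The comparison principle [1, Theorem 2.1] yields $u_h-u\le C\varepsilon^\delta$.

By [1, Lemmas 2.6 and 2.7], equation (1) has a smooth subsolution within $C\varepsilon^\delta$ of $u$ that satisfies the same derivative bounds. Applying Lemma 2.1(ii) to it gives $u-u_h\le C\varepsilon^\delta$. □

## 4. Application 2: Non-symmetric schemes

For $\delta=1$, Theorem 2.3 bounds the difference quotients of $u_h$ on the grid, uniformly in $h$. We now show that this is no longer true if the power $2$ in (W2) is replaced by any $q>2$. In particular, (A1), (A2) and (W1) alone do not imply such a bound.

**Theorem 4.1.** *Let $q>2$ and $\Lambda=\{\pm e_1,\pm2e_1,e_2\}\subset\mathbb Z^3$. There is $K$ such that, for every $\lambda>0$, some linear equation and scheme satisfy (A1) with $\delta=1$, (A2), (W1) and*

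$$|Dw_l|^q\,ll^T\le K^2a\quad\text{a.e.},\tag{17}$$

*while*

$$\limsup_{h\to0}\ \sup_{x\in h\mathbb Z^3}\frac{u_h(x+he_3)-u_h(x)}{h}=\infty.$$

The scheme will have different third moments on two neighbouring planes, and the effect of this difference accumulates over many scales. A similar accumulation underlies Bolthausen's examples for the martingale central limit theorem [5].

*Proof.* Fix an integer $n\ge1$. Constants $C$ do not depend on $n$, while constants $C_n$ may. We write $\langle\cdot\rangle$ for the mean over a period in the variable $\xi\in\mathbb R$.

**1.** Consider the classical Riesz product (see [17])

$$P(\xi)=\operatorname{Im}\prod_{j=1}^n\big(1+in^{-1/2}\cos3^j\xi\big).$$

It satisfies $|P|\le(1+1/n)^{n/2}\le2$. By uniqueness of balanced ternary expansions, $\langle P\rangle=0$ and the coefficient of $\cos3^j\xi$ in $P$ is $n^{-1/2}$ for $1\le j\le n$.

Let $\Psi(\xi,\tau)$ solve $\Psi_\tau=\frac12\Psi_{\xi\xi}$, starting from the primitive of $P$ with mean zero. Then $|\Psi(\cdot,\tau)|_1\le C$. For $9^{-j-1}\le\tau\le9^{-j}$, the coefficient of $\cos3^j\xi$ shows that

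$$\langle|\Psi_{\xi\xi\xi}|\rangle\ge\tfrac12n^{-1/2}9^je^{-1/2}.$$

Summing over $j$ gives $\int_0^1\langle|\Psi_{\xi\xi\xi}|\rangle\,d\tau>\sqrt n/4$. So for large $A$, the smooth function $g=\tanh(A\Psi_{\xi\xi\xi})$ satisfies

$$|g|\le1,\qquad\int_0^1\langle g\,\Psi_{\xi\xi\xi}\rangle\,d\tau\ge\sqrt n/4.\tag{18}$$

**2.** Fix a smooth $\varsigma(t)\ge0$ supported in $[0,1]$ with $\int\varsigma^2=1$, and put $\tau(t)=\int_t^\infty\varsigma^2$. Fix also a smooth, compactly supported $\chi$ with $\chi(t)=e^{\lambda t}$ on $[0,1]$. Define

$$\mathcal L=\lambda-\partial_t-\tfrac12\varsigma(t)^2\partial_\xi^2,\qquad V(\xi,t)=\chi(t)\Psi(\xi,\tau(t)).$$

Then $\varphi:=\mathcal LV=(\lambda\chi-\chi')\Psi(\xi,\tau(t))$. This function vanishes for $t\in[0,1]$, and $\tau$ is locally constant elsewhere. Hence $|\varphi|_1\le C$.

Let $V_1$ be the solution, given by Duhamel's formula, of

$$\mathcal LV_1=\varsigma(t)^2g(\xi,\tau(t))\,V_{\xi\xi\xi},\qquad V_1=0\ \text{ for }t\ge1.$$

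It is periodic in $\xi$, and it is bounded together with each of its derivatives. Taking means and using (18), we get

$$\langle V_1(\cdot,0)\rangle=\int_0^1e^{-\lambda t}\varsigma^2\langle gV_{\xi\xi\xi}\rangle\,dt\ge\sqrt n/4.\tag{19}$$

**3.** Let $h$ be small with $1/h\in\mathbb N$, and define $\alpha$ by $h=\alpha^{2-2/q}$. Since $q>2$, both $\alpha$ and $h/\alpha$ tend to $0$ with $h$. Let $\eta$ be a smooth cutoff, equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. With $\xi=x_1/\alpha$ and $t=x_2$, set

$$s=\alpha\,\eta(x_3)\varsigma(t),\qquad\Gamma=g(\xi,\tau(t))\min(1,x_3^+/h).$$

The data are $\sigma=se_1$, $b=e_2$, $c=\lambda$ and $f=\alpha\,\eta(x_3)\varphi(\xi,t)$. The nonzero weights are

$$w_{\pm e_1}=\frac{s^2}{10}(1\mp\Gamma),\qquad w_{\pm2e_1}=\frac{s^2}{20}(2\pm\Gamma),\qquad\beta_{e_2}=1.$$

The weights $w_l$ are nonnegative, and their first three moments along $e_1$ are $0$, $s^2$ and $\frac35s^2\Gamma$. We have $|\sigma|_1,|f|_1\le C$. For $h$ small enough, depending on $n$,

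$$|Dw_l|\le C\eta\varsigma\,(C_n\alpha+\alpha^2/h)\le C\eta\varsigma\,\alpha^{2/q}.$$

So $|Dw_l|^q\le Cs^2$, and (W1) and (17) hold with $K$ independent of $n$ and $\lambda$.

**4.** The scheme does not couple different planes $x_3=\text{const}$. On the plane $x_3=jh$, for $j=0,1$, we have $\eta=1$ and $\Gamma=jg$. Consider there

$$U_j=\alpha V(\xi,t)+\frac{jh}{10}V_1(\xi,t).$$

Taylor's formula gives

$$S_xU_j(x)=\alpha(\mathcal LV-\varphi)+\frac{jh}{10}\big(\mathcal LV_1-\varsigma^2gV_{\xi\xi\xi}\big)+O\big(C_nh(\alpha+h/\alpha)\big).$$

The first two terms vanish. By comparison on each plane, $u_h-U_j=o(h)$ uniformly, as $h\to0$ with $n$ fixed.

The grid values of $\xi$ have spacing $h/\alpha\to0$. By (19), one of them satisfies $V_1(\xi,0)\ge\sqrt n/5$ when $h$ is small. We can therefore choose $h=h_n\le1/n$ and a point $x\in h\mathbb Z^3$ with $x_2=x_3=0$ such that

$$u_h(x+he_3)-u_h(x)\ge h\sqrt n/60.\tag{20}$$

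**5.** Translate the functions $\sigma$, $f$ and $w_l$ of the $n$-th construction by $ne_3$, and sum over $n$. The supports are disjoint, so all the bounds persist. On the planes $x_3=n$ and $x_3=n+h_n$, the resulting scheme with mesh size $h_n$ is the one of step 4. Since $ne_3\in h_n\mathbb Z^3$, (20) holds at a grid point for every $n$. □

**Remark 4.2.** The example needs $w_l\ne w_{-l}$. We do not know whether Theorem 2.3(i) holds for symmetric weights without (W2). In particular, we do not know whether (A3) can be dropped from Theorem 3.2(i).

## A. Lemmas used for the upper bound

*Proof of Lemma 2.4.* We drop $\vartheta$ and define the Lipschitz functions

$$s_l(x)=\max\Big\{\min_{k\in J}w_k(x):\ J\subset\Lambda,\ l\in\operatorname{span}J\Big\}.$$

For given $x$ and $l$, the space $Y=\operatorname{span}\{k:w_k(x)>s_l(x)\}$ does not contain $l$. Let $\xi$ be the unit vector along the component of $l$ orthogonal to $Y$. Only finitely many spaces $Y$ occur, so $\xi\cdot l\ge1/C$. Moreover

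$$\xi^Ta(x)\xi=\sum_kw_k(x)(k\cdot\xi)^2\le Cs_l(x).$$

Testing (W2) with $\xi$ therefore gives

$$|Dw_l|^2\le Cs_l\quad\text{a.e.}\tag{21}$$

A set $J$ that attains $s_l(x)$ contains some $k\notin Y$, and for this $k$ we have $w_k(x)=s_l(x)$. Also $s_k(x)\ge w_k(x)$, and strict inequality would imply $k\in Y$. Thus the sets $\{s_l=w_k=s_k\}$, $k\in\Lambda$, cover $\mathbb R^N$. On each of them $Ds_l=Dw_k$ almost everywhere, so $|Ds_l|^2\le Cs_l$ by (21). It follows that $[\sqrt{s_l}]_1\le C$.

Put $s_l=s_l(\bar x)$. Using (21) again, we get $|Dw_l(y)|\le C(\sqrt{s_l}+|y-\bar x|)$ almost everywhere. This gives the stated bound on $w_l(y)-w_l(\bar x)$.

To construct $B$, list $\Lambda$ in nonincreasing order of $w_k(\bar x)$, and keep each vector that is not in the span of the earlier ones. For any $s$, the vectors of $B$ with weight at least $s$ span the same space as all the vectors of $\Lambda$ with weight at least $s$. For $s=s_l$ this space contains $l$. Hence $t_k(l)\ne0$ implies $w_k(\bar x)\ge s_l$. □

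*Proof of Lemma 2.5.* **1.** We have $W(x,p)\ge v(x)+|p|^2/(2\Omega)$ and, by (5), $W(x,0)\le v(x)+\Omega/2$. This gives the bounds on $\hat v$ and $p$.

Put $\psi_x(z)=v(x+Lz)-p(x)\cdot z$. The optimality condition $0\in\partial_pW(x,p(x))$ says that $p(x)/\Omega$ lies in the convex hull of the maximizers of $\psi_x$ on $Q$. Let $\mu_x$ be a finitely supported probability on these maximizers with mean $p(x)/\Omega$. Then

$$\hat v(x)=\int v(x+Lz)\,d\mu_x-\frac{|p(x)|^2}{2\Omega}.$$

With $p'=p(x+hl)$, we also have

$$\hat v(x+hl)\ge\frac{|p'|^2}{2\Omega}+\int v(x+hl+Lz)\,d\mu_x-\frac{p'\cdot p(x)}{\Omega}.$$

These two relations give (6).

**2.** For $s\in\mathbb R^\Lambda$ let

$$\bar R(x,s)=\max_{Q+s}\psi_x-\max_Q\psi_x=W(x+Ls,p(x))-\hat v(x)-p(x)\cdot s.$$

On the ball $|p|\le\Omega$, the function $W$ is Lipschitz in $p$ with constant $C$. Therefore

$$0\le\bar R(x,s)-R(x,s)\le C|p(x+Ls)-p(x)|.\tag{22}$$

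From the definition of $R$,

$$R(x,s+s')=R(x,s)+R(x+Ls,s')+\big(p(x+Ls)-p(x)\big)\cdot s'.\tag{23}$$

Let $\mathbf 1_k$ be the $k$-th unit vector of $\mathbb R^\Lambda$. The mean of $z_k$ under $\mu_x$ lies in $[-1,1]$. So some maximizer has $z_k\ge-1$ and belongs to $Q+\mathbf 1_k$, and some maximizer has $z_k\le1$ and belongs to $Q-\mathbf 1_k$. Thus $\bar R(x,\pm\mathbf 1_k)\ge0$ for every $x$.

By (22), both $R(x,\mathbf 1_k)$ and $R(x+hk,-\mathbf 1_k)$ are at least $-CG_k(x)$. By (23), their sum is at most $G_k(x)$. Hence

$$|R(x,\mathbf 1_k)|+|R(x+hk,-\mathbf 1_k)|\le CG_k(x).\tag{24}$$

**3.** Let $J$ and $Z$ be as in the definition of $E_t$, and put $E(x)=\sum_{k\in J}\sum_{n\in Z}G_k(x+Ln)$. Join $0$ to $n\in Z$ by a shortest path of unit steps. By (23), (24) and then (22),

$$|p(x+Ln)-p(x)|+|R(x,n)|+|\bar R(x,n)|\le CE(x).\tag{25}$$

Now let $s$ be a real vector supported in $J$ with all $|s_k|\le2T+1$. The cube $Q+s$ is covered by the cubes $Q+n$, $n\in Z$. Consequently

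$$R(x,s)\le\bar R(x,s)\le\max_{n\in Z}\bar R(x,n)\le CE(x).\tag{26}$$

For $z\in\operatorname{supp}\mu_x$ we have $\psi_x(z+t)-\psi_x(z)\le\bar R(x,t)$. So (26) proves the second inequality of (7) and the upper bound on $R(x,t)$.

**4.** It remains to bound $R(x,t)$ from below. Let $x'=x+Lt$, so that $E_t(x)=E(x)+E(x')$, and let $\theta=\max_{k\in J}|p_k(x')-p_k(x)|$. We apply (23) with $s=t$, $s'=-t$, and then (26) at $x'$:

$$-R(x,t)=R(x',-t)-\big(p(x')-p(x)\big)\cdot t\le CE_t(x)+T\theta.\tag{27}$$

Choose $n=\pm(T+1)\mathbf 1_k$, with $k\in J$, such that $(p(x')-p(x))\cdot n=(T+1)\theta$. By (23) and (25)–(27),

$$(T+1)\theta=R(x,t+n)-R(x',n)-R(x,t)\le CE_t(x)+T\theta.$$

Hence $\theta\le CE_t(x)$, and (27) completes the proof. □

## References

[1] G. Barles and E.R. Jakobsen, On the convergence rate of approximation schemes for Hamilton-Jacobi-Bellman equations. *ESAIM: M2AN* **36** (2002) 33–54.

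[2] G. Barles and E.R. Jakobsen, Error bounds for monotone approximation schemes for Hamilton-Jacobi-Bellman equations. *SIAM J. Numer. Anal.* **43** (2005) 540–558.

[3] G. Barles and E.R. Jakobsen, Error bounds for monotone approximation schemes for parabolic Hamilton-Jacobi-Bellman equations. *Math. Comp.* **76** (2007) 1861–1893.

[4] G. Barles and P.E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* **4** (1991) 271–283.

[5] E. Bolthausen, Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **10** (1982) 672–688.

[6] J.F. Bonnans, G. Bonnet and J.-M. Mirebeau, Monotone discretization of anisotropic differential operators using Voronoi's first reduction. *Constr. Approx.*

[7] J. Fehrenbach and J.-M. Mirebeau, Sparse non-negative stencils for anisotropic diffusion. arXiv:1301.3925.

[8] I. Gyöngy and N.V. Krylov, First derivatives estimates for finite-difference schemes. arXiv:0802.1180.

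[9] N.V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations. *St. Petersburg Math. J.* **9** (1997) 639–650.

[10] N.V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Relat. Fields* **117** (2000) 1–16.

[11] N.V. Krylov, The rate of convergence of finite-difference approximations for Bellman equations with Lipschitz coefficients. *Appl. Math. Optim.* **52** (2005) 365–399.

[12] N.V. Krylov, A priori estimates of smoothness of solutions to difference Bellman equations with linear and quasilinear operators. arXiv:math/0611112.

[13] N.V. Krylov, On factorizations of smooth nonnegative matrix-values functions and on smooth functions with values in polyhedra. arXiv:0706.0192.

[14] N.V. Krylov, Rate of convergence of difference approximations for uniformly nondegenerate elliptic Bellman's equations. arXiv:1203.2905.

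[15] H.J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time.* Springer-Verlag, New York (1992).

[16] J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces. *Israel J. Math.* **55** (1986) 257–266.

[17] A. Zygmund, *Trigonometric Series*, Vol. I, 2nd ed. Cambridge University Press (1959).
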